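# Position-Based Attention on Markov Data: Logarithmic Depth Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** With layer normalization, a transformer of constant size represents the conditional $k$-gram model, the in-context estimator for $k^{\text{th}}$-order Markov sources. Rajaraman et al. (2024) showed that an attention-only transformer needs $\Omega(\log k)$ single-head layers to form a $k^{\text{th}}$-order induction head, provided attention before the last layer depends only on position. They asked whether the same holds for the conditional $k$-gram itself, which a network might compute by another mechanism. We prove that it does. If layer $\ell$ has $H_\ell$ heads, then additive error $1/5$ at polynomial context length requires both $\prod_{\ell<L}(H_\ell+1)$ and the embedding dimension to be at least $(1/2-o(1))k$. The last layer may have $2^{o(k)}$ heads, and the weights may have $2^{o(k)}$ bits. This determines the optimal depth to within two layers. The result follows from a sharp threshold: softmax attention whose keys are affine in the input needs head dimension $k/2-o(k)$ for this task, and with a non-linear query, dimension $\lceil k/2\rceil$ suffices.

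## 1 Introduction

Markov sources are a standard testbed for in-context learning. To predict the next symbol of an unknown $k^{\text{th}}$-order source, a model can locate the earlier occurrences of the last $k$ symbols and report the empirical distribution of what followed them. This estimator is the *conditional $k$-gram model*.

Rajaraman et al. [1] showed that three single-head layers with layer normalization represent it for every $k$. In their construction, attention in the first two layers depends only on position. To argue that the normalization is essential, they considered attention-only transformers with the same property. They proved that layer $L$ can be a $k^{\text{th}}$-order *induction head*, a head whose score peaks exactly at the matching positions, only if
$$R\triangleq\prod_{\ell=1}^{L-1}(H_\ell+1)\ \ge\ k-1 .$$

That theorem rules out one mechanism. It does not cover networks that spread the computation over many heads and positions, or that rely on cancellation between large values. The authors therefore raised the following question [1, Section 6.1].

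> *Does the size lower bound for induction heads apply to every way of computing the conditional $k$-gram?*

We answer it affirmatively, up to a factor $2+o(1)$ in $R$. Our contributions are as follows.

1. Under the assumption of [1], approximating the conditional $k$-gram to constant error requires $\min\{R,d\}\ge(1/2-o(1))k$, where $d$ is the embedding dimension (Theorem 4.2). We assume nothing about the attention pattern of the last layer, and the earlier patterns need not be local.
2. The same bound holds for the head dimension of any softmax attention layer with affine keys and values, even if its queries depend arbitrarily on the last $k$ symbols (Theorem 4.1).
3. In this larger class, both the constant $1/2$ and the order of the error term are optimal (Theorem 4.4).

| Resource | Sufficient | Needed for an induction head [1] | Needed for the $k$-gram (this paper) |
|---|---|---|---|
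| Layers, one head each | $\lceil\log(k+1)\rceil+1$ | $\log(k-1)+1$ | $\log k-o(1)$ |
| First-layer heads, two layers | $k$ | $k-2$ | $(1/2-o(1))k$ |
| Embedding dimension | $O(k)$ | not stated | $(1/2-o(1))k$ |

*Table 1. Attention-only transformers on binary inputs under Assumption 2.2. In the last column, the depth, the number of heads, the bit length of the weights and $\log d$ are $2^{o(k)}$.*

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb I(\cdot)$ for an indicator and $\mathsf H$ for Shannon entropy. Logarithms are binary unless written $\ln$.

### 1.1 Related work

Two-layer constructions with $k$ heads appear in [1, 2, 3] and, for smoothed estimators, in [4]. Ekbote et al. [5] reduced the three-layer construction of [1] to two single-head layers, again using normalization. Li et al. [6] solve $k$-gram recall with one convolution, a normalization and one attention layer.

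Lower bounds for one-layer models on induction tasks are given in [1, 7, 8]. Communication arguments for deeper models, such as [9], count the bits passed between tokens. They allow token-wise non-linearities for free, so they cannot separate attention-only models from the normalized constructions above. To our knowledge, the induction-head bound of [1] is the strongest earlier result on the question we study.

Our proof borrows the rank calculation of [1], the rectangle argument of Impagliazzo and Williams [10], and an entropy form of the blockwise-density argument of [11]. It also uses classical counts of sign patterns [12, 13, 14] and the approximate rank of set disjointness [15, 16].

## 2 Preliminaries

### 2.1 The conditional $k$-gram model

**Definition 2.1.** For a sequence $x=(x_1,\dots,x_T)$ over an alphabet of size $S\ge2$, let
$$\mathcal I=\{k<i\le T:\ x_{i-j}=x_{T-j+1}\text{ for all }j\in[k]\}.$$
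When $\mathcal I\neq\emptyset$, the conditional $k$-gram is $\widehat{\Pr}_k(c\mid x)=|\{i\in\mathcal I:x_i=c\}|/|\mathcal I|$. A model *$\varepsilon$-approximates* it at length $T$ if its predictions are within $\varepsilon$ of these values on every such $x$.

Our lower bounds use only the symbols $0$ and $1$, and only the prediction for $c=1$.

### 2.2 Transformer architecture

We use the attention-only architecture of [1]. Starting from $\mathbf x_n^{(1)}=\mathrm{Emb}(x_n)\in\mathbb R^d$, layer $\ell$ computes
$$\mathbf x_n^{(\ell+1)}=\mathbf x_n^{(\ell)}+\sum_{h\le H_\ell}W_O^{(\ell,h)}\sum_{i\le n}\mathrm{att}^{(\ell,h)}_{n,i}\,W_V^{(\ell,h)}\big(\mathbf x_i^{(\ell)}+\mathbf p^{(\ell),V}_{n-i}\big).$$
Here $\mathrm{att}^{(\ell,h)}_{n,\cdot}$ is the softmax over $i\le n$ of
$$\big\langle W_K^{(\ell,h)}(\mathbf x_i^{(\ell)}+\mathbf p_{n-i}^{(\ell),K}),\,W_Q^{(\ell,h)}\mathbf x_n^{(\ell)}\big\rangle .$$
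The prediction is $\mathrm{ReLU}(A\mathbf x_T^{(L+1)}+\mathbf b)$. Arithmetic is exact. The *weights* are the entries of all these matrices, embeddings, position encodings and biases.

**Assumption 2.2** ([1, Assumption 6.2]). For $\ell<L$, each $\mathrm{att}^{(\ell,h)}$ is a fixed causal stochastic matrix that does not depend on the input.

## 3 Warming up: What the first $L-1$ layers compute

We begin with the benchmark for our lower bound. It interpolates between the two attention-only constructions of [1], with the final matching layer included in the depth.

**Theorem 3.1.** *If $R\ge k+1$, then some attention-only transformer satisfying Assumption 2.2, with $H_L=1$, $d=O(kS)$ and weights of magnitude $O(\log T)$, $(1/T)$-approximates the conditional $k$-gram at length $T$.*

Conversely, on binary inputs the first $L-1$ layers give each position only $R$ linear measurements of its prefix. The last layer therefore belongs to the following class.

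**Definition 3.2 (Affine-key layer).** For $x\in\{0,1\}^T$, let $\pi$ denote its last $k$ symbols. An affine-key layer with $H$ heads, dimension $r$ and scale $2^b$ predicts $\mathrm{ReLU}(F(x))$, where
$$F(x)=f_0(x)+\sum_{h=1}^H\frac{\sum_{i=1}^Te^{s_i^h(x)}f_i^h(x)}{\sum_{i=1}^Te^{s_i^h(x)}},\qquad s_i^h(x)=\begin{pmatrix}1\\ z_i^h(x)\end{pmatrix}^{\!\top}\Theta_i^h(\pi)\begin{pmatrix}1\\ q^h(x)\end{pmatrix}.$$

- The maps $z_i^h$ and $q^h$ are linear and send $\{0,1\}^T$ into $[-1,1]^r$. The map $z_i^h$ reads only $x_1,\dots,x_i$.
- The matrix $\Theta_i^h(\pi)$ depends arbitrarily on $\pi$ and has entries in $[-2^b,2^b]$.
- The function $f_0$ is affine in $x$, and $f_i^h$ is affine in $x_1,\dots,x_i$. Their coefficients may depend on $\pi$, and $|f_i^h|\le2^b$.

This class also contains attention with absolute or rotary position encodings on top of causal convolutions or linear state-space filters, as long as no normalization is applied.

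**Lemma 3.3.** *Suppose an attention-only transformer satisfies Assumption 2.2, has at most $H$ heads per layer, and has weights bounded by $2^p$ with $p\ge1$. On binary inputs, its prediction for the symbol $1$ is that of an affine-key layer with $H_L$ heads, $r=\min\{R,d\}$ and $b=O(L(p+\log(dH)))$.*

Both statements are proved in Appendix A.

## 4 Lower bounds for the conditional $k$-gram model

In this section, $C$ denotes a sufficiently large absolute constant.

**Theorem 4.1.** *Let $k\ge2$ and $H,b,r\ge1$ be integers, let $N=kHb$, and let $T\ge N^C$. If an affine-key layer with $H$ heads, dimension $r$ and scale $2^b$ $\frac15$-approximates the conditional $k$-gram at length $T$, then*
$$r\ \ge\ \frac k2-C\sqrt{k\log N}.$$

Together with Lemma 3.3, this gives our main result.

**Theorem 4.2.** *Consider an $L$-layer attention-only transformer that satisfies Assumption 2.2, has at most $H$ heads per layer, and has weights bounded by $2^p$ with $p\ge 1$. Let $k\ge2$, $N=kHLp\log(2d)$ and $T\ge N^C$. If the transformer $\frac15$-approximates the conditional $k$-gram at length $T$, then*
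$$\min\Big\{\prod_{\ell=1}^{L-1}(H_\ell+1),\ d\Big\}\ \ge\ \frac k2-C\sqrt{k\log N}.$$

The normalized construction of [1] satisfies Assumption 2.2 with $R=4$, $d=O(S)$ and $p=O(k+\log T)$. Theorem 4.2 thus shows that, under this assumption, no change of mechanism can compensate for removing the token-wise non-linearities. The separation already holds at $T=\mathrm{poly}(k)$.

**Remark 4.3.** Suppose the attention coefficients in layers $\ell<L$ are multiples of $2^{-p}$. Then the bound on $R$ holds with $N=kHLp$ and with no restriction on the weights. In particular, the softmax in the last layer may be arbitrarily sharp (Appendix B.6).

### 4.1 Proof sketch

The conditional $k$-gram divides by the number of matches, and the only divisions available are those in the softmax. We construct inputs on which the number of matches varies widely while every softmax denominator stays nearly constant.

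**Fixing the largest score.** We cut the input into segments of candidate matches and choose polynomially many query patterns. We then pass to a dense product set of inputs. On this set, for each pattern, the query and the largest score of each head are essentially constant.

**A pattern that no key prefers.** Inside the dense set, we equip each segment with $k'\approx k$ binary switches. Setting them to $\sigma$ writes many copies of $\sigma$ into the segment. Few keys are correlated with the switches. For each such key, the settings that can strictly maximize or minimize its score correspond to orthants of $\mathbb R^{k'}$ met by an $r$-dimensional subspace. When $r$ is noticeably below $k/2$, these are a tiny fraction of all orthants. So there is a pattern $P$ at which every key's score lies between its scores at two near-misses of $P$.

**Stable denominators.** A sum of $M$ product functions whose largest term is constant depends strongly on only about $\log M$ coordinates, up to factors polynomial in $k$. We fix most segments to random near-misses. The denominators then barely depend on the remaining segments, even when those are set to $P$.

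**Approximate rank.** Multiplying the output by its denominators gives a matrix of low rank, whatever cancellations occur among the values. Because the denominators are nearly constant, this matrix is bounded and decides set disjointness with constant margin, which is impossible. The full proof is in Appendix B.

### 4.2 The threshold $k/2$ is attained

Let $\mu(k,r)=\Pr[\mathrm{Bin}(k-1,\tfrac12)\le r-1]$.

**Theorem 4.4.** *Suppose that $H=2$ and $r=\lceil k/2\rceil$, or that $r\le k$ and $H\mu(k,r)\ge k$. Then some affine-key layer with $H$ heads, dimension $r$ and $b=O(k\log k+\log\log T)$ $(1/T)$-approximates the binary conditional $k$-gram at length $T$.*

The proof is in Appendix C. Take $k^2\le H\le2^{ck}$ for a small constant $c$, let $T$ be a large fixed power of $H$, and take $b$ as above. The standard lower bound on binomial tails and Theorems 4.1 and 4.4 then show that the least possible dimension is
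$$r=\frac k2-\Theta\big(\sqrt{k\log H}\big).$$

## 5 Conclusion

When attention before the last layer depends only on position, attention-only transformers need logarithmic depth, or linearly many heads at depth two, to compute the conditional $k$-gram by any mechanism. Like the bounds of [1], ours concern worst-case inputs and a ReLU readout. They are asymptotic in $k$, and we have not optimized the large exponent in the context length.

A factor of two remains between Theorems 3.1 and 4.2. By Theorem 4.4, improving the lower bound would require a property that Definition 3.2 discards, such as the linearity of the query.

# Appendix

## A Proofs of Theorem 3.1 and Lemma 3.3

**Proof of Theorem 3.1.** The embedding has a constant coordinate, $O(k)$ coordinates for position encodings, an output slot, and slots $0,\dots,k$ of size $S$. Initially, slot $0$ holds the one-hot vector of the symbol.

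Let $R_\ell=\prod_{t\le\ell}(H_t+1)$. In layer $\ell<L$, each head $h$ with $hR_{\ell-1}\le k$ gives score $\tau$ to the offset $hR_{\ell-1}$ and score $0$ to all other offsets. It copies each slot $j<R_{\ell-1}$ to slot $j+hR_{\ell-1}$, if that slot exists. The other heads output zero.

After these layers, slots $0,\dots,k$ hold probability vectors. Each copy adds at most $2Te^{-\tau}$ error in $\ell_1$. So for $i>j$, slot $j$ at position $i$ is within $2kTe^{-\tau}$ of the one-hot vector of $x_{i-j}$.

The last layer writes slot $0$ to the output slot, using the score
$$\tau\sum_{j=1}^k\langle\mathrm{slot}_j(i),\mathrm{slot}_{j-1}(T)\rangle-\tau\,\mathbb I(i\le k).$$
The indicator is supplied by $\mathbf p^{(L),K}_{T-i}$. Up to $O(\tau T^3e^{-\tau})$, this score equals $\tau k$ on $\mathcal I$ and is at most $\tau(k-1)$ elsewhere. It suffices to take $\tau$ to be a large multiple of $\log T$. ∎

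**Proof of Lemma 3.3.** We follow the rank calculation of [1] and keep track of magnitudes. We claim that for $\ell\le L$,
$$\mathbf x_n^{(\ell)}=\mathbf m_n+Uz_n(x),$$
where $U$ does not depend on $n$, and $z_n$ is linear in $x_1,\dots,x_n$ with values in $[0,1]^{R_{\ell-1}}$.

For $\ell=1$, take $z_n=x_n$, $\mathbf m_n=\mathrm{Emb}(0)$ and $U=\mathrm{Emb}(1)-\mathrm{Emb}(0)$. Write $V_h=W_O^{(\ell,h)}W_V^{(\ell,h)}$. Layer $\ell<L$ makes the replacements
$$U\to[\,U\mid V_1U\mid\cdots\mid V_{H_\ell}U\,],\qquad z_n\to\Big(z_n,\ \sum_i\mathrm{att}^{(\ell,1)}_{n,i}z_i,\ \dots,\ \sum_i\mathrm{att}^{(\ell,H_\ell)}_{n,i}z_i\Big),$$
and adds $\sum_hV_h\sum_i\mathrm{att}^{(\ell,h)}_{n,i}(\mathbf m_i+\mathbf p^{(\ell),V}_{n-i})$ to $\mathbf m_n$. This proves the claim. It also shows that $\|\mathbf m_n\|_\infty$ and the absolute row sums of $U$ are at most $\Lambda=2^{p+1}(3Hd^24^p)^{L-1}$.

If $d<R$, replace $(U,z_n)$ by $(\Lambda I,Uz_n/\Lambda)$. The last layer now has the form of Definition 3.2, with $z_i^h=z_i$ and $q^h=z_T$. Its values and the entries of its matrices $\Theta_i^h$ are at most $(d2^p\Lambda)^{O(1)}$ in magnitude. ∎

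## B Proof of Theorem 4.1

### B.1 Supplementary lemmas

**Theorem B.1** ([15]; see also [16, Theorem 1.4], applied to OR). *Let a real matrix be indexed by pairs $\alpha,\beta\subseteq[n]$. Suppose its entries are within $1/7$ of $-1$ on disjoint pairs and within $1/7$ of $+1$ on intersecting pairs. Then its rank is $2^{\Omega(\sqrt n)}$.*

The next lemma adapts the rectangle argument of [10].

**Lemma B.2.** *Let $s_i(y)=a_i+\sum_t\rho_{i,t}(y_t)$, for $i\in[M]$, be functions on a product of nonempty finite sets $A_t$. Suppose each $\rho_{i,t}$ takes at most $B$ values. Then there are $A_t'\subseteq A_t$ with $|A_t'|\ge|A_t|/(2MB)$ such that $\max_is_i$ is constant on $\prod_tA'_t$.*

*Proof.* Fix $t$ and start from $A_t$. While some $\rho_{i,t}$ attains its maximum over the current set at fewer than $|A_t|/(2MB)$ points, delete those points. Each pair of an index and a value causes at most one deletion, so fewer than half of the points are deleted.

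Let $\rho^*_{i,t}$ be the final maxima, and let $i^\star$ maximize $a_i+\sum_t\rho^*_{i,t}$. Let $A'_t$ consist of the remaining points at which $\rho_{i^\star,t}=\rho^*_{i^\star,t}$. On the product of these sets, $s_{i^\star}$ is constant and is at least every $s_i$. ∎

**Lemma B.3.** *Let $X$ be uniform on $A\subseteq\{0,1\}^g$, where $|A|\ge2^{g-D}$, and let $0<\gamma\le1/16$. Say that a function $\zeta$ of $X$ **sees** coordinate $u$ if $\mathsf H(X_u\mid\zeta)<1-\gamma$. There is a set $\mathcal E$ of at most $6D/\gamma^2$ coordinates such that:*

1. *no $u\notin\mathcal E$ is seen by a coordinate $X_{u'}$ with $u'\ne u$;*
2. *a function with at most $2^\lambda$ values sees at most $2\lambda/\gamma$ coordinates outside $\mathcal E$.*

*Moreover, suppose $\zeta$ does not see $u$, and let $c\in\{0,1\}$. Then $\Pr[X_u=c]\ge1/4$, and conditioning on $X_u=c$ changes the probability of any event determined by $\zeta$ by at most $8\sqrt\gamma$.*

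*Proof.* Let $\mathcal E_0$ be a maximal set with $\mathsf H(X_{\mathcal E_0})\le(1-\gamma/2)|\mathcal E_0|$. Since $\mathsf H(X)\ge g-D$, we have $|\mathcal E_0|\le2D/\gamma$. By maximality and subadditivity, every set $U$ disjoint from $\mathcal E_0$ satisfies
$$\mathsf H(X_U)\ge(1-\gamma/2)|U|.\tag{1}$$
If $\zeta$ has at most $2^\lambda$ values and sees every coordinate of such a set $U$, then $\mathsf H(X_U)\le\lambda+(1-\gamma)|U|$. Hence $|U|\le2\lambda/\gamma$, which gives (2) in the list above for any $\mathcal E\supseteq\mathcal E_0$.

Applying inequality (1) to pairs shows that no coordinate outside $\mathcal E_0$ sees another coordinate outside $\mathcal E_0$. Form $\mathcal E$ by adding to $\mathcal E_0$ the at most $2/\gamma$ outside coordinates seen by each of its members. Both properties hold, and $|\mathcal E|\le(2D/\gamma)(1+2/\gamma)\le6D/\gamma^2$.

For the last statement, Pinsker's inequality puts $(X_u,\zeta)$ within total variation distance $\sqrt\gamma$ of an independent uniform bit paired with $\zeta$. Thus $\Pr[X_u=c]\ge1/4$. For an event $Y$ determined by $\zeta$, it also gives
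$$|\Pr[X_u=c,\,Y]-\Pr[X_u=c]\Pr[Y]|\le2\sqrt\gamma .$$
Dividing by $\Pr[X_u=c]$ completes the proof. ∎

**Lemma B.4 (Stable denominators).** *Let $|\Sigma|=\kappa$, $M\ge3$ and $K\ge2n$. For $i\in[M]$ and $\sigma\in\Sigma^K$, let $E_i(\sigma)=a_i\prod_{v}\phi_{i,v}(\sigma_v)$, where $0<a_i\le1$ and each $\phi_{i,v}$ is positive with maximum $1$. Suppose that $Z=\sum_iE_i\ge1$ everywhere. For $I\subseteq[K]$, define $Z_I^+$ and $Z_I^-$ by replacing every factor $\phi_{i,v}$ with $v\in I$ by its maximum and its minimum, respectively. Then, for uniform $\sigma$ and a uniform $n$-element set $I$,*
$$\mathbb E\big[1-Z_I^-(\sigma)/Z_I^+(\sigma)\big]\le\frac{6n\kappa^2\ln M}K .$$

*Proof.* Define
$$\delta_{i,v}=1-\min\phi_{i,v},\qquad\Delta_i=\sum_v\delta_{i,v},\qquad\iota_v(\sigma)=\sum_i\delta_{i,v}\frac{E_i(\sigma)}{Z(\sigma)}.$$
We have $\mathbb E[E_i]\le\prod_v(1-\delta_{i,v}/\kappa)\le e^{-\Delta_i/\kappa}$. Since $Z\ge1$, and since $te^{-t/\kappa}$ decreases for $t\ge\kappa$,
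$$\sum_v\mathbb E[\iota_v]\le\kappa\ln M+\sum_{i:\,\Delta_i>\kappa\ln M}\Delta_ie^{-\Delta_i/\kappa}\le2\kappa\ln M.\tag{2}$$

The $i^{\text{th}}$ term of $Z_I^-$ is at least $E_i\,(1-\sum_{v\in I}\delta_{i,v})$. So $1-Z_I^-/Z\le\sum_{v\in I}\iota_v$, and the expectation of this is at most $2n\kappa\ln M/K$.

Next, let $\sigma^{v\leftarrow c}$ be $\sigma$ with coordinate $v$ set to $c$. Then
$$Z^+_{\{v\}}(\sigma)-Z(\sigma)\le\sum_i\delta_{i,v}\max_cE_i(\sigma^{v\leftarrow c})\le\sum_cZ(\sigma^{v\leftarrow c})\,\iota_v(\sigma^{v\leftarrow c})\le Z^+_{\{v\}}(\sigma)\sum_c\iota_v(\sigma^{v\leftarrow c}).$$
By (2), a uniform $v$ therefore gives $\mathbb E[1-Z/Z^+_{\{v\}}]\le2\kappa^2\ln M/K$.

For any $I'$ with $|I'|<n$, the function $Z^+_{I'}$ has the same form as $Z$ on its at least $K/2$ remaining coordinates, and it is at least $1$. Add the elements of $I$ one at a time in random order, and use $1-\prod_jt_j\le\sum_j(1-t_j)$ for $t_j\in[0,1]$. This gives $\mathbb E[1-Z/Z_I^+]\le4n\kappa^2\ln M/K$. Adding the two estimates proves the lemma. ∎

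### B.2 Parameters and hard inputs

Suppose the layer $\frac15$-approximates the conditional $k$-gram and $r<k/2-C\sqrt{k\log N}$. Then $N\ge k>4C^2\log N$. By taking $C$ large, we may assume that $k$ exceeds any fixed constant, and that any fixed power of $N$ is smaller than any fixed exponential in $k$. Set
$$n=N^3,\quad K=N^7,\quad w_0=N^{10},\quad w=N^{11},\quad\gamma=N^{-23},\quad J=N^{112},\quad D=N^2J,\quad g=N^{162}.$$

Let $m=\lceil\sqrt k\rceil$. Consider the words of length $k$ that begin with $0^m$ and have a $1$ at positions $m+1,2m+1,\dots$ and at position $k$. They have $k'$ free positions, where $k-3\sqrt k\le k'<k$. Write $\omega(\sigma)$ for the word whose free positions carry the *payload* $\sigma\in\{0,1\}^{k'}$.

For a *pattern* $P\in\{0,1\}^{k'}$, we use the inputs
$$1\cdots1\quad(\omega(P)01)^{w_0}\quad(\omega(P)11)^{w_0}\quad\underbrace{\omega(\cdot)11\ \cdots\ \omega(\cdot)11}_{Kg\text{ variable blocks}}\quad\omega(P).$$
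The initial ones pad the length to $T$, which is possible when $T\ge N^{171}$. The string $0^m$ occurs only at the start of a word. So if $t$ variable blocks carry the payload $P$, then
$$\widehat{\Pr}_k(1\mid x)=\frac{w_0+t}{2w_0+t}.\tag{3}$$
This is at least $1/2$. Hence $F(x)$ is positive and within $1/5$ of (3).

Divide the variable blocks into $K$ *segments* of $g$ blocks each. For $v\in[K]$ and $j\in[k']$, the *strand* $y_{v,j}\in\{0,1\}^g$ lists the $j^{\text{th}}$ payload bits of the blocks in segment $v$.

For $\xi_1,\dots,\xi_{k'}\in\mathbb R^r$, define
$$\mathcal O(\xi)=\{P:\ \text{some }\theta\in\mathbb R^r\text{ has }(2P_j-1)\langle\xi_j,\theta\rangle>0\text{ for all }j\}.$$

**Lemma B.5.** *There is a set $\mathcal P$ of $J$ patterns, at pairwise Hamming distance at least $k'/4$, such that $|\mathcal P\cap\mathcal O(\xi)|\le N^{-54}J$ for every $\xi$.*

*Proof.* A small perturbation of $\xi$ can only enlarge $\mathcal O(\xi)$. So we may assume that any $r$ of the vectors are linearly independent. Cover's theorem [12] then states that $|\mathcal O(\xi)|=2^{k'}\mu(k',r)$. By Hoeffding's inequality,
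$$\mu(k',r)\le\exp\big(-2(k'/2-r)^2/k'\big)\le N^{-54}/2 .$$

We next count the possible sets $\mathcal O(\xi)$. A pattern $P$ lies outside $\mathcal O(\xi)$ exactly when $0$ is in the convex hull of some $r+1$ of the vectors $(2P_j-1)\xi_j$. By Cramer's rule, this is determined by the signs of the $r\times r$ minors of $\xi$.

Warren's theorem [13] states that $s$ polynomials of degree at most $r$ in $\nu\le s$ variables have at most $(4ers/\nu)^\nu$ strict sign patterns. Taking $s=2^k$ and $\nu=k'r$ shows that there are at most $2^{2k^3}$ sets $\mathcal O(\xi)$.

Draw $J$ patterns independently and uniformly. By Hoeffding's inequality and a union bound, the two requirements fail with total probability at most $2^{2k^3}e^{-N^4/2}+J^2e^{-k'/8}<1$. ∎

### B.3 Fixing the query and the largest score

Let $z^h_{i,v,j}(y)$ and $q^h_{v,j}(y)$ be the values of $z_i^h$ and $q^h$ on the string that equals $y$ on strand $(v,j)$ and is zero elsewhere. These vectors lie in $[-1,1]^r$ and do not depend on $P$. By linearity, $z_i^h(x)$ and $q^h(x)$ are sums of these contributions and a term that depends only on $P$.

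Put $\eta=2^{-3N}$. For each strand, the pigeonhole principle gives a set of at least $2^{g-4N^2}$ strings on which each of the $Hr\le N$ coordinates of $(q^h_{v,j})_h$ varies by at most $\eta$. Restrict every strand to its set, and fix one reference string in each set.

Let $\bar q^h(P)$ be the value of $q^h$ on the input with pattern $P$ and the reference strands. With $\bar q^h(P)$ in place of $q^h(x)$, the score $s_i^h$ becomes
$$a_i^{P,h}+\sum_{v,j}\langle z^h_{i,v,j}(y_{v,j}),\theta_i^{P,h}\rangle$$
for some number $a_i^{P,h}$ and vector $\theta_i^{P,h}\in\mathbb R^r$. Round each summand down to a multiple of $\eta$, and call the result $\rho^{P,h}_{i,v,j}(y_{v,j})$. The summands are bounded by $r(r+1)2^b\le2^N$, so each $\rho$ takes at most $B=2^{5N}$ values.

Let $\tilde s_i^{P,h}$ be the resulting scores, and let $\tilde F$ be the output computed from them. There are at most $N^8$ strands, so each score has moved by at most $\epsilon=N^{10}2^b\eta$. Therefore
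$$|\tilde F-F|\le H2^b(e^{2\epsilon}-1)\le0.01.\tag{4}$$

For fixed $P$, causality implies that the positions before the variable blocks have constant scores $\tilde s$ and constant values. In each head, merge them into a single index whose strand contributions are zero. Its exponentiated score is the sum of theirs, and its value is their weighted mean. This leaves $\tilde F$ unchanged, and each head now has $M\le2Kgk\le2^k$ indices.

Apply Lemma B.2 successively for the $JH$ pairs $(P,h)\in\mathcal P\times[H]$, with one factor for each strand. Each application shrinks each strand's set by a factor of at most $2MB\le2^{7N}$. Since $4N^2+7NJH\le D$, we obtain sets $A_{v,j}$ with $|A_{v,j}|\ge2^{g-D}$ such that
$$\max_i\tilde s_i^{P,h}\ \text{ is constant on }\prod_{v,j}A_{v,j}\quad\text{for all }P\in\mathcal P,\ h\in[H].\tag{5}$$

### B.4 A pattern that no key prefers

Suppose two strings $y^0_{v,j},y^1_{v,j}\in A_{v,j}$ are given for every strand. Say that segment $v$ is in *state* $\sigma\in\{0,1\}^{k'}$ if strand $(v,j)$ equals $y^{\sigma_j}_{v,j}$ for every $j$. Its contribution to $\tilde s_i^{P,h}$ is then
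$$G^{P,h}_{i,v}(\sigma)=\sum_j\rho^{P,h}_{i,v,j}(y^{\sigma_j}_{v,j}).$$
Let $\Sigma_P$ consist of the $k'$ Hamming neighbors of $P$, together with $P$ with its first two bits flipped.

**Lemma B.6.** *There are strings $y^c_{v,j}\in A_{v,j}$ and a pattern $P\in\mathcal P$ with the following properties.*

*(a) Let every segment be in a state from $\Sigma_P\cup\{P\}$. If no segment is in state $P$, then at most $w_0/100$ variable blocks carry $P$. Otherwise at least $w$ do.*

*(b) For all $h,i,v$,*
$$\min_{\Sigma_P}G^{P,h}_{i,v}\le G^{P,h}_{i,v}(P)\le\max_{\Sigma_P}G^{P,h}_{i,v}.$$

*Proof.* **Summaries of the keys.** For each $(P,h,i,v,j)$, fix a median of $\langle z^h_{i,v,j}(y),\theta_i^{P,h}\rangle$ for uniform $y\in A_{v,j}$. Let $\zeta^h_{i,v,j}(y)$ record, for every $P\in\mathcal P$, whether this inner product is below, at or above its median.

This is the sign vector of $J$ affine functions on $\mathbb R^r$. Counting the faces of a hyperplane arrangement shows that it takes at most $\sum_{t\le r}2^t\binom Jt\le(2J+1)^r\le2^{N^2}$ values.

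**Choosing the strings.** Treat the segments independently. In segment $v$, start with the $2k'$ sets $A_j^0=A_j^1=A_{v,j}$, and repeat the following step $w$ times.

> Choose a coordinate $u$ uniformly outside the exceptional sets that Lemma B.3 gives for the $2k'$ current sets. Then restrict each $A_j^c$ to its strings with $y_u=c$.

Each step keeps at least a quarter of each set, so all sets retain size at least $2^{g-2D}$. The exceptional sets therefore cover at most $24k'D/\gamma^2\le g/2$ coordinates. A coordinate that has been chosen is constant, and hence exceptional from then on. So the $w$ chosen coordinates are distinct.

Finally, draw each $y^c_{v,j}$ independently and uniformly from the final set $A_j^c$. In state $\sigma$, all $w$ chosen blocks carry $\sigma$.

Call the triple $(h,i,v)$ *affected* if, at some step and for some $j$ and $c$, the function $\zeta^h_{i,v,j}$ sees the chosen coordinate under the uniform distribution on the current $A_j^c$. By the second property in Lemma B.3, this has probability at most
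$$w\cdot2k'\cdot\frac{2N^2/\gamma}{g/2}\le\frac{8N^{37}}g .$$
There are $HMK\le2N^{15}g$ triples, so the expected number of affected triples is at most $16N^{52}$. Fix the chosen coordinates so that at most $N^{53}$ triples are affected. Only the final draws remain random.

**Unaffected triples.** Put
$$\delta_j=\rho^{P,h}_{i,v,j}(y^{P_j}_{v,j})-\rho^{P,h}_{i,v,j}(y^{1-P_j}_{v,j}).$$
Property (b) can fail for $(P,h,i,v)$ only if all $\delta_j$ are positive or all are negative.

Suppose $(h,i,v)$ is unaffected. The events "at most the median" and "at least the median" initially have probability at least $1/2$. Over the $w$ steps, these probabilities change by at most $8w\sqrt\gamma\le1/8$. Rounding is monotone, so each of $\delta_j\le0$ and $\delta_j\ge0$ has probability at least $(3/8)^2>1/8$. The $\delta_j$ are independent. Hence (b) fails for $(P,h,i,v)$ with probability at most $2(7/8)^{k'}$.

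**Stray copies of a pattern.** Say that $P$ *captures* block $u$ of segment $v$ if $\Pr_{y\in A_{v,j}}[y_u=P_j]>3/4$ for more than $7k'/8$ values of $j$.

Consider a block that is neither chosen nor captured by $P$. By the first property in Lemma B.3, its marginals change by at most $1/8$ over the $w$ steps. So in any given state, it carries $P$ with probability at most $(7/8)^{k'/8}$.

There are only $N^{O(1)}$ failure events of these two kinds, taken over all $P\in\mathcal P$ and all states in $\Sigma_P\cup\{P\}$. Fix the strings so that none of them occurs.

**Choosing the pattern.** For an affected triple $(h,i,v)$, put
$$\xi_j=z^h_{i,v,j}(y^1_{v,j})-z^h_{i,v,j}(y^0_{v,j}).$$
These vectors do not depend on $P$. If (b) fails for $(P,h,i,v)$, then monotonicity of rounding shows that $\theta_i^{P,h}$ or $-\theta_i^{P,h}$ witnesses $P\in\mathcal O(\xi)$. By Lemma B.5, property (b) fails for at most $N^{53}\cdot N^{-54}J=J/N$ patterns in total.

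A bit that takes one value with probability above $3/4$ has entropy below $5/6$. So each $A_{v,j}$ has at most $6D$ such coordinates, and each segment has at most $6D\cdot\frac87\le7D$ captured blocks. Two patterns capturing the same block would agree in more than $3k'/4$ positions. Hence each block is captured by at most one member of $\mathcal P$.

It follows that at least three quarters of the patterns capture at most $28KD/J=28N^9\le w_0/100$ blocks each. Choose one of these for which (b) holds. For this $P$, a block carrying $P$ is either captured or is a chosen block of a segment in state $P$. This proves (a). ∎

### B.5 Reduction to set disjointness

Fix $P$ and the strings from Lemma B.6. Let $s^*_h$ be the constant in (5), and put
$$E_i^h=\exp(\tilde s_i^{P,h}-s^*_h),\qquad Z^h=\sum_iE_i^h .$$
By (5), we have $E_i^h\le1\le Z^h$ for all states of the segments. So Lemma B.4 applies to each head, with $\Sigma=\Sigma_P$ and
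$$\phi_{i,v}=\exp\big(G^{P,h}_{i,v}-\max_{\Sigma_P}G^{P,h}_{i,v}\big).$$

Summed over the heads, its bound is at most $6Hnk^3/K\le1/2$. Hence there are a set $I$ of $n$ segments, and states in $\Sigma_P$ for all other segments, such that $\prod_h(Z_I^{h,-}/Z_I^{h,+})\ge1/2$. Fix those states.

By Lemma B.6(b), we have $Z_I^{h,-}\le Z^h\le Z_I^{h,+}$ even when the segments in $I$ range over $\Sigma_P\cup\{P\}$. On all of these inputs,
$$\frac12\le\prod_h\frac{Z^h}{Z_I^{h,+}}\le1.\tag{6}$$

Given $\alpha,\beta\subseteq I$, put each segment $v\in I$ in the state obtained from $P$ by flipping the first bit if $v\notin\alpha$ and the second bit if $v\notin\beta$. Some segment is in state $P$ exactly when $\alpha$ and $\beta$ intersect.

By Lemma B.6(a), the value (3) lies in $[0.5,0.503]$ for disjoint pairs and in $[0.99,1]$ for intersecting pairs. With (4), this places $\tilde F$ in $[0.29,0.713]$ and $[0.78,1.21]$, respectively. By (6), the matrix
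$$\Gamma(\alpha,\beta)=\Big(\tilde F-\frac34\Big)\prod_h\frac{Z^h}{Z_I^{h,+}}$$
has entries in $[-1,-0.01]$ on disjoint pairs and in $[0.01,1]$ on intersecting pairs.

On the other hand, $\Gamma$ is a constant multiple of
$$\sum_{i_1,\dots,i_H\in[M]}\Big(f_0-\frac34+\sum_hf^h_{i_h}\Big)\prod_hE^h_{i_h}.$$
Every strand depends on at most one of $\alpha$ and $\beta$. So each product $\prod_hE^h_{i_h}$ has rank one, and each parenthesis is a function of $\alpha$ plus a function of $\beta$. Hence $\operatorname{rank}\Gamma\le2M^H\le2^{N+1}$.

Fix a polynomial $\psi$ that is within $1/7$ of the sign function on $[-1,-0.01]\cup[0.01,1]$. Its degree is an absolute constant. Applying $\psi$ entrywise to $\Gamma$ gives a matrix of rank at most $(1+2^{N+1})^{\deg\psi}=2^{O(N)}$. Theorem B.1 says that this rank is $2^{\Omega(N^{3/2})}$. For large $N$ this is a contradiction, which proves Theorem 4.1. ∎

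### B.6 Proof of Remark 4.3

We may assume $R<k/2$. Use the features of Lemma 3.3 with $r=R$, and set $b=pL$. Every coordinate of $z^h_{i,v,j}$ and $q^h_{v,j}$ is a multiple of $2^{-p(L-1)}$ in $[0,1]$.

The pigeonhole step in B.3 therefore fixes the query exactly. Each unrounded summand takes at most $2^{br}\le B$ values, so we can omit the rounding and obtain $\tilde F=F$. The magnitude bound was used only for $B$ and for (4), so the rest of the proof is unchanged. ∎

## C Proof of Theorem 4.4

We realize sign vectors by univariate polynomials, as in [14]. Let $\xi_j=(1,j,\dots,j^{r-1})$ for $j\in[k]$. Let $\mathcal S\subseteq\{\pm1\}^k$ be the set of vectors with at most $r-1$ sign changes. Its density is $\mu(k,r)$.

For $s\in\mathcal S$, take the polynomial $\pm\prod_{j:\,s_j\ne s_{j+1}}(2t-2j-1)$ in $t$, with the sign chosen to agree with $s_1$ at $t=1$. Its coefficient vector $\theta$ has entries of magnitude $2^{O(k\log k)}$ and satisfies $s_j\langle\xi_j,\theta\rangle\ge1$ for all $j$.

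There are masks $\chi^1,\dots,\chi^H\in\{\pm1\}^k$ such that every sign vector, multiplied coordinatewise by some mask, lies in $\mathcal S$.

- For $H=2$ and $r=\lceil k/2\rceil$, take the constant mask and the alternating mask. The numbers of sign changes of the two products sum to $k-1$, so one of them is at most $r-1$.
- If $H\mu(k,r)\ge k$, independent random masks work with positive probability, because $2^k(1-\mu(k,r))^H<1$.

Define $z_i^h(x)=k^{-r}\sum_j\chi_j^h\,x_{i-k-1+j}\,\xi_j$ for $i>k$, and $z_i^h=0$ otherwise. Set $q^h=0$ and $f_0=0$.

Given the suffix $\pi$, choose a head $h$ with $(\chi^h_j(2\pi_j-1))_j\in\mathcal S$, and let $\theta$ be the corresponding coefficient vector. Give all other heads the value $0$. In head $h$, use the values $f_i^h=x_i$, the score $-\tau$ for $i\le k$, and the score
$$\tau\sum_{j=1}^k\chi_j^h\langle\xi_j,\theta\rangle\,(x_{i-k-1+j}-\pi_j)\qquad\text{for }i>k.$$

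This score is affine in $z_i^h$, with coefficients that depend only on $\pi$. It equals $0$ on $\mathcal I$ and is at most $-\tau$ elsewhere. With $\tau=2\ln T$, the error is at most $Te^{-\tau}=1/T$. ∎
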